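# On the differentiability of the projector over the epigraph of the vector k-norm: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the characterization, due to Wu, Ding, Sun and Toh, of the points at which the metric projector over the epigraph of the vector $k$-norm is differentiable. The statement in their 2011 preprint omits one case, and we prove it with that case restored, for all $1\le k\le n$. The only result used without proof is Moreau's decomposition with respect to a convex cone. At each point we exhibit either a subspace whose projector agrees locally with the given one, or two vectors that rule out differentiability. The same objects settle the question for the $k$-norm ball and its dual ball. A separate short argument recovers the directional derivative of the projector over the epigraph.

**Key Words:** vector $k$-norm, metric projector, Moreau decomposition, strict complementarity

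**AMS subject classifications:** 90C25, 90C31, 49J52

## 1 Introduction

In this paper, we determine by elementary means where the metric projector over the cone
$$\mathcal K:=\{(t,z)\in\mathbb R\times\mathbb R^n \mid t\ge \|z\|_{(k)}\}$$
is differentiable. Here $1\le k\le n$, and $\|z\|_{(k)}$ is the sum of the $k$ largest of $|z_1|,\dots,|z_n|$. The question arises in proximal point methods for matrix problems with the Ky Fan $k$-norm.

Wu, Ding, Sun and Toh treated it in [14, Theorem 5.2], which is also the model for their theorems on the $k$-norm ball and the dual ball. Their proof computes the critical cones of $\mathcal K$ from the subdifferential of the norm and applies Haraux's formula [5] for the directional derivative. It then evaluates that derivative along test directions, using four projection algorithms developed for these cones.

A shorter route can be assembled from the literature. The projector over a polyhedron is differentiable at a point exactly when the residual lies in the relative interior of the normal cone; see [3, Corollary 4.1.2] and [4, Corollary 4.6]. One can combine this strict complementarity criterion with the subdifferential formula of [8, 13] and a computation of relative interiors (cf. [2, Section 4]). Much of the work is then carried by the cited results. In [4], for instance, the criterion is reached through a reduction lemma and an analysis of critical cones.

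Strict complementarity is the idea behind our proof too, but we need neither the general criterion nor the theory under it. We use one sufficient condition for differentiability and one for its failure. Each follows in a few lines from Moreau's decomposition, for any closed convex cone. For $\mathcal K$, we verify one of the two at every point by writing down the subspace or the vectors that it asks for. The proof uses no subdifferential calculus, tangent or critical cones, directional derivative formula, or projection algorithm.

One correction is necessary. The three conditions in [14, Theorem 5.2] are sufficient for differentiability, but for every $n$ and $k$ they miss some points (Remark 3.1). Theorem 3.1 adds these points as a fourth condition and agrees with the original statement everywhere else. We claim no priority for the correction. It follows from the general criterion, and to our recollection it appears in the later works [1, 15], although we have not checked those texts. All theorem numbers quoted from Wu et al. refer to the preprint [14]. We do not discuss how to compute the projections, for which see [9, 12, 14].

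Section 2 contains the two sufficient conditions and an identity for the $k$-norm. The main theorem is proved in Section 3.1. Section 3.2 adds the directional derivative, Section 4 treats the two balls, and Section 5 concludes.

**Notation.** We write $[n]:=\{1,\dots,n\}$ and $s_+:=\max\{s,0\}$. For $z\in\mathbb R^n$, the vector $|z|$ has components $|z_i|$, and $|z|^\downarrow_i$ is the $i$-th largest of them. For $I\subseteq[n]$, $z_I$ is the corresponding subvector and $e^I\in\{0,1\}^n$ is the indicator vector of $I$. We put $e:=e^{[n]}$ and $e^i:=e^{\{i\}}$. The metric projector over a closed convex set $C$ is $\Pi_C$. The polar of a cone $Q$ is $Q^\circ:=\{v\mid\langle u,v\rangle\le0\ \ \forall u\in Q\}$. Differentiability is meant in the sense of Fréchet.

## 2 Preliminaries

### 2.1 Two tests for differentiability

Let $Q$ be a closed convex cone in a Euclidean space. Moreau's theorem [6] states that every $p$ can be written in exactly one way as
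$$p=a+b,\qquad a\in Q,\quad b\in Q^\circ,\quad \langle a,b\rangle=0,$$
and that $a=\Pi_Q(p)$ and $b=\Pi_{Q^\circ}(p)$. We consider two conditions on this *Moreau decomposition*.

**(A)** There is a subspace $L$ with $a\in L$ and $b\in L^\perp$ such that all points of $L$ near $a$ lie in $Q$, and all points of $L^\perp$ near $b$ lie in $Q^\circ$.

**(B)** There are $u\in Q\cap b^\perp$ and $v\in Q^\circ\cap a^\perp$ with $\langle u,v\rangle\ne0$.

**Lemma 2.1** *If* (A) *holds, then $\Pi_Q=\Pi_L$ near $p$. If* (B) *holds, then $\Pi_Q$ is not differentiable at $p$.*

**Proof.** Under (A), $\Pi_L(p')+\Pi_{L^\perp}(p')$ is the Moreau decomposition of every $p'$ near $p$.

Under (B), $(a+su)+b$ is the Moreau decomposition of $p+su$ for $s\ge0$. Hence $\varphi(s):=\langle v,\Pi_Q(p+su)\rangle$ equals $s\langle u,v\rangle$ for $s\ge0$. Since $v\in Q^\circ$, we have $\varphi\le0$ on $\mathbb R$. So $\varphi$ has a maximum at $0$ and a nonzero right derivative there, and it cannot be differentiable at $0$. $\square$

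### 2.2 The vector k-norm

Let $z\in\mathbb R^n$ and $\theta:=|z|^\downarrow_k$. Directly from the definitions,
$$\|z\|_{(k)}=k\theta+\sum_i(|z_i|-\theta)_+,\qquad |z_i|=\theta+(|z_i|-\theta)_+-(\theta-|z_i|)_+ .$$
The first formula is familiar from [7, 11]. Together they give, for all $\lambda\in\mathbb R$ and $y\in\mathbb R^n$,
$$\lambda\|z\|_{(k)}-\langle|y|,|z|\rangle=\theta\,(k\lambda-\|y\|_1)+\sum_i(|z_i|-\theta)_+(\lambda-|y_i|)+\sum_i(\theta-|z_i|)_+|y_i|. \tag{1}$$
A first consequence is the well-known description of the polar cone.

**Lemma 2.2** $\mathcal K^\circ=\{(-\lambda,y)\mid \|y\|_\infty\le\lambda,\ \|y\|_1\le k\lambda\}$.

**Proof.** If the two bounds hold, then every term on the right of (1) is nonnegative. Thus $\langle y,z\rangle\le\lambda\|z\|_{(k)}\le\lambda\tau$ for all $(\tau,z)\in\mathcal K$. Conversely, the bounds follow by testing $(-\lambda,y)\in\mathcal K^\circ$ against the points $(1,\pm e^i)$ and $(k,\sigma)$ of $\mathcal K$, where $\sigma\in\{-1,1\}^n$. $\square$

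## 3 Projection over the epigraph

Fix $(t,x)\in\mathbb R\times\mathbb R^n$, and let $a+b$ be its Moreau decomposition with respect to $\mathcal K$. Write
$$a=(\bar t,\bar x)=\Pi_{\mathcal K}(t,x),\qquad b=(-\bar\lambda,\bar y),\qquad \bar\theta:=|\bar x|^\downarrow_k ,$$
so that $\bar\lambda=\bar t-t$ and $\bar y=x-\bar x$. Define
$$\alpha:=\{i\mid|\bar x_i|>\bar\theta\},\qquad\beta:=\{i\mid|\bar x_i|=\bar\theta\},\qquad\gamma:=\{i\mid|\bar x_i|<\bar\theta\}.$$
With $\bar k_0:=|\alpha|$ and $\bar k_1:=|\alpha|+|\beta|$, we have $\bar k_0<k\le\bar k_1$. The next lemma reads off the usual optimality conditions (cf. [14, Section 4.1] and [2, Lemma 3.1]) from (1).

**Lemma 3.1** *We have $\bar x_i\bar y_i\ge0$ for all $i$, and*
$$|\bar y_i|=\bar\lambda\ \ (i\in\alpha),\qquad \bar y_\gamma=0,\qquad \|\bar y\|_1=k\bar\lambda\ \text{ if }\bar\theta>0. \tag{2}$$
*Moreover, $\bar\lambda>0$ if and only if $t<\|x\|_{(k)}$, and $\bar t=\|\bar x\|_{(k)}$ whenever $t\le\|x\|_{(k)}$.*

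**Proof.** By $\langle a,b\rangle=0$, Lemma 2.2 and (1),
$$\bar\lambda\bar t=\langle\bar y,\bar x\rangle\le\langle|\bar y|,|\bar x|\rangle\le\bar\lambda\|\bar x\|_{(k)}\le\bar\lambda\bar t .$$
So all three inequalities are tight. The first gives $\bar x_i\bar y_i\ge0$. The second makes every term on the right of (1) vanish, which is (2). The third gives $\bar t=\|\bar x\|_{(k)}$ if $\bar\lambda>0$. Finally, Lemma 2.2 shows that $\bar\lambda=0$ exactly when $b=0$, that is, when $(t,x)\in\mathcal K$, and then $(\bar t,\bar x)=(t,x)$. $\square$

### 3.1 The differentiability of $\Pi_{\mathcal K}$

**Theorem 3.1** *The projector $\Pi_{\mathcal K}$ is differentiable at $(t,x)$ if and only if one of the following holds:*

(i) $t>\|x\|_{(k)}$;

(ii) $t<\|x\|_{(k)}$, $\ \bar\theta=0$, $\ \sum_{i>\bar k_0}|x|^\downarrow_i<(k-\bar k_0)\bar\lambda$ *and* $|x|^\downarrow_{\bar k_0+1}<\bar\lambda$;

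(iii) $t<\|x\|_{(k)}$, $\ \bar\theta>0$, $\ |x|^\downarrow_{\bar k_0+1}<\bar\theta+\bar\lambda$ *and* $|x|^\downarrow_{\bar k_1}>\bar\theta$;

(iv) $t<\|x\|_{(k)}$, $\ \bar\theta>0$ *and* $\bar k_1=k$.

*In these cases* (A) *holds, so that $\Pi_{\mathcal K}$ is linear near $(t,x)$. In all other cases* (B) *holds.*

**Proof.** By Lemma 3.1, $|x|=|\bar x|+|\bar y|$. Hence $|x_i|$ exceeds $\bar\theta+\bar\lambda$ on $\alpha$, lies in $[\bar\theta,\bar\theta+\bar\lambda]$ on $\beta$, and is less than $\bar\theta$ on $\gamma$. The numbers $|x|^\downarrow_{\bar k_0+1},\dots,|x|^\downarrow_{\bar k_1}$ are therefore the numbers $\bar\theta+|\bar y_i|$, $i\in\beta$. So (ii)–(iv) say that $\bar\lambda>0$ and, respectively,

(ii′) $\bar\theta=0$, $\ \|\bar y\|_1<k\bar\lambda$, and $|\bar y_i|<\bar\lambda$ for all $i\in\beta$;

(iii′) $\bar\theta>0$, and $0<|\bar y_i|<\bar\lambda$ for all $i\in\beta$;

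(iv′) $\bar\theta>0$ and $\bar k_1=k$.

Changing the signs of coordinates of $\mathbb R^n$ is an isometry that preserves $\mathcal K$. We may thus assume $x\ge0$, and then $\bar x,\bar y\ge0$. By Lemma 2.1, it suffices to prove the assertions about (A) and (B).

"$\Longleftarrow$" We exhibit $L$ in each case. The relations $a\in L$ and $b\in L^\perp$ follow from Lemma 3.1.

**Case (i).** The point $a=(t,x)$ is interior to $\mathcal K$. Take $L=\mathbb R\times\mathbb R^n$.

**Case (ii).** Here $\gamma=\emptyset$. Take
$$L=\Big\{(\tau,z)\ \Big|\ z_\beta=0,\ \tau=\sum_{i\in\alpha}z_i\Big\},\qquad L^\perp=\{(-\lambda,y)\mid y_\alpha=\lambda e_\alpha\}.$$
On $L$ near $a$ we have $z_\alpha>0$, so $\|z\|_{(k)}=\tau$. On $L^\perp$ near $b$ the strict inequalities $\|y\|_1<k\lambda$ and $|y_i|<\lambda$ $(i\in\beta)$ persist, so $(-\lambda,y)\in\mathcal K^\circ$.

**Case (iii).** Take
$$L=\Big\{(\tau,z)\ \Big|\ z_\beta=\theta e_\beta,\ \tau=\sum_{i\in\alpha}z_i+(k-\bar k_0)\theta\ \text{ for some }\theta\in\mathbb R\Big\}.$$
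Since $z_\alpha$, $\theta$ and $z_\gamma$ are free parameters,
$$L^\perp=\Big\{(-\lambda,y)\ \Big|\ y_\alpha=\lambda e_\alpha,\ \sum_{i\in\beta}y_i=(k-\bar k_0)\lambda,\ y_\gamma=0\Big\}.$$
On $L$ near $a$ we have $\theta>0$, $z_i>\theta$ on $\alpha$ and $|z_i|<\theta$ on $\gamma$, so $\|z\|_{(k)}=\tau$. On $L^\perp$ near $b$ we have $0<y_i<\lambda$ on $\beta$, so $\|y\|_\infty\le\lambda$ and $\|y\|_1=k\lambda$.

**Case (iv).** The set $I:=\alpha\cup\beta$ has $k$ elements, so (2) and $\|\bar y\|_\infty\le\bar\lambda$ force $b=\bar\lambda(-1,e^I)$. Take $L=b^\perp$. On $L$ near $a$ we have $\|z\|_{(k)}=\sum_{i\in I}z_i=\tau$. The points of $L^\perp$ near $b$ are positive multiples of $b$, so they lie in $\mathcal K^\circ$.

"$\Longrightarrow$" Suppose that none of (i)–(iv) holds. Then $\bar t=\|\bar x\|_{(k)}$. Call $J\subseteq[n]$ *leading* if $|J|\le k$ and $\sum_{i\in J}\bar x_i=\bar t$. For such a set,
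$$v:=(-1,e^J)\in\mathcal K^\circ\cap a^\perp .$$
Every $k$-element set $J$ with $\alpha\subseteq J\subseteq\alpha\cup\beta$ is leading, and so is $\alpha$ when $\bar\theta=0$. Hence $J$ can be chosen as the following table prescribes.

| | Situation | $u$ | Leading set $J$ | $\langle u,v\rangle$ |
|---|---|---|---|---|
| 1 | $\bar\lambda=0$ | $(1,0)$ | any | $-1$ |
| 2 | $\bar\theta=0$ and $\sum_j\bar y_j=k\bar\lambda$ | $(k,e)$ | $\alpha$ | $\bar k_0-k$ |
| 3 | $\bar y_i=\bar\lambda$ for some $i\in\beta$, and ($\bar\theta=0$ or $\bar k_1>k$) | $(1,e^i)$ | one not containing $i$ | $-1$ |
| 4 | $\bar y_i=0$ for some $i\in\beta$, and $\bar\theta>0$ | $(k,e-e^i)$ | one of size $k$ containing $i$ | $-1$ |

These situations are exhaustive. If $\bar\lambda>0$ and $\bar\theta=0$, the failure of (ii′) gives row 2 or 3. If $\bar\lambda>0$ and $\bar\theta>0$, the failure of (iii′) and (iv′) gives row 3 or 4.

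In each row $u\in\mathcal K$, and the stated situation gives $\langle u,b\rangle=0$; row 4 also uses $\|\bar y\|_1=k\bar\lambda$ from (2). The last column is nonzero, so (B) holds. $\square$

**Remark 3.1** Conditions (i)–(iii) are those of [14, Theorem 5.2]. Condition (iv) is disjoint from them, since it forces $|\bar y_i|=\bar\lambda$ on $\beta$. It occurs for all $n$ and $k$, as the Moreau decomposition
$$(k-1,\,2e^{[k]})=(k,\,e^{[k]})+(-1,\,e^{[k]})$$
shows. For $n=k=1$ this is the point $(0,2)$, near which $\Pi_{\mathcal K}(t,x)=\frac12(t+x,\,t+x)$. So (iv) cannot be dropped. The oversight in [14] is in the last case of the necessity proof, where the critical cone is a hyperplane if $\bar k_1=k$.

### 3.2 The directional derivative of $\Pi_{\mathcal K}$

For completeness we also derive [14, Theorem 5.1], which was not used above. The argument is the standard one for Haraux's formula [5] in the polyhedral case.

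As before, we may assume $x\ge0$. If $t>\|x\|_{(k)}$, let $\mathcal T:=\mathbb R\times\mathbb R^n$. Otherwise let
$$\mathcal T:=\Big\{(\zeta,d)\ \Big|\ \sum_{i\in\alpha}d_i+g(d_\beta)\le\zeta\Big\}.$$
Here $g(d_\beta)$ is the sum of the $k-\bar k_0$ largest components of $|d_\beta|$ if $\bar\theta=0$, and of $d_\beta$ if $\bar\theta>0$.

**Proposition 3.1** *Let $x\ge0$ and $h\in\mathbb R\times\mathbb R^n$. For all sufficiently small $s\ge0$,*
$$\Pi_{\mathcal K}\big((t,x)+sh\big)=a+s\,\Pi_{\mathcal T\cap b^\perp}(h).$$

**Proof.** A small perturbation $d$ preserves the strict inequalities between the blocks $\alpha,\beta,\gamma$ and the signs of the positive components of $\bar x$. Hence
$$\|\bar x+d\|_{(k)}=\|\bar x\|_{(k)}+\sum_{i\in\alpha}d_i+g(d_\beta),$$
and $\mathcal K$ coincides with $a+\mathcal T$ near $a$. Since $\mathcal K$ is a convex cone, $\mathcal T$ therefore contains $\mathcal K$ and $\pm a$. Thus $\mathcal T^\circ\subseteq\mathcal K^\circ\cap a^\perp$.

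Let $h=h'+h''$ be the Moreau decomposition with respect to $\mathcal T\cap b^\perp$. As $\mathcal T$ is polyhedral, Farkas' lemma gives $(\mathcal T\cap b^\perp)^\circ=\mathcal T^\circ+\mathbb Rb$. Write $h''=v+cb$ accordingly. For small $s\ge0$,
$$a+sh'\in\mathcal K,\qquad b+sh''=(1+sc)b+sv\in\mathcal K^\circ .$$
Each of $a,h'$ is orthogonal to each of $b,h''$. So these two vectors form the Moreau decomposition of $(t,x)+sh$. $\square$

If $t=\|x\|_{(k)}$, then $b=0$. If $t<\|x\|_{(k)}$, then $b^\perp$ is given by $\zeta=\sum_{i\in\alpha}d_i+\langle\bar y_\beta/\bar\lambda,\,d_\beta\rangle$. With the two forms of $g$, this yields the four cones of [14, Theorem 5.1], the block $d_\gamma$ being free.

## 4 Projections over the k-norm ball and the dual ball

By Lemma 2.2, the dual norm is $\|y\|_{(k)^*}=\max\{\|y\|_\infty,\|y\|_1/k\}$. For $r>0$, the balls
$$\mathcal B:=\{z\mid\|z\|_{(k)}\le r\},\qquad\mathcal B_*:=\{y\mid\|y\|_{(k)^*}\le r\}$$
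are the slices of $\mathcal K$ at height $r$ and of $\mathcal K^\circ$ at height $-r$. Both tests of Section 2.1 pass to slices.

**Lemma 4.1** *Let $(t,x)=a+b$ be the Moreau decomposition with respect to a closed convex cone $Q\subseteq\mathbb R\times\mathbb R^n$. Suppose that the first coordinate $\rho$ of $a$ is nonzero, and let $C:=\{z\mid(\rho,z)\in Q\}$. Under* (A), *$\Pi_C$ is affine near $x$. Under* (B), *$\Pi_C$ is not differentiable at $x$.*

**Proof.** Whenever $\Pi_Q(t',x')$ has first coordinate $\rho$, it equals $(\rho,\Pi_C(x'))$.

Assume (A). The first coordinate of $\Pi_L(1,0)$ is $\|\Pi_L(1,0)\|^2$. It is positive because $a\in L$ is not orthogonal to $(1,0)$. So there is a linear function $\eta(h)$ for which $\Pi_L(\eta(h),h)$ has first coordinate $0$. For small $h\in\mathbb R^n$, Lemma 2.1 gives
$$\Pi_Q(t+\eta(h),\,x+h)=a+\Pi_L(\eta(h),h).$$
This point has first coordinate $\rho$ and is affine in $h$. Hence $\Pi_C(x+h)$ is affine in $h$.

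Assume (B), and choose $c\in\mathbb R$ so that $u-ca$ has the form $(0,h)$. For small $s\ge0$, the point $a+s(0,h)=(1-sc)a+su$ lies in $Q\cap b^\perp$, so it equals $\Pi_Q(t,x+sh)$. The nonpositive function $s\mapsto\langle v,(\rho,\Pi_C(x+sh))\rangle$ therefore equals $s\langle u,v\rangle$ for small $s\ge0$. It is thus not differentiable at $0$. $\square$

**Theorem 4.1** *Let $r>0$ and $x\in\mathbb R^n$. In each part, define $\bar\theta,\beta,\bar k_0,\bar k_1$ from $\bar x$ as in Section 3.*

(a) *Let $\bar x:=\Pi_{\mathcal B}(x)$, $\bar y:=x-\bar x$ and $\bar\lambda:=\|\bar y\|_{(k)^*}$. Then $\Pi_{\mathcal B}$ is differentiable at $x$ if and only if one of* (i)–(iv) *holds with $r$ in place of $t$.*

(b) *Let $\bar y:=\Pi_{\mathcal B_*}(x)$, $\bar x:=x-\bar y$ and $\bar\lambda:=r$. Then $\Pi_{\mathcal B_*}$ is differentiable at $x$ if and only if one of* (ii′)–(iv′) *holds.*

**Proof.** In (a), $\bar x$ maximizes $\langle\bar y,\cdot\rangle$ over $\mathcal B$, so $\langle\bar x,\bar y\rangle=r\bar\lambda$; put $\bar t:=r$. In (b), $\bar y$ maximizes $\langle\bar x,\cdot\rangle$ over $\mathcal B_*$, so $\langle\bar x,\bar y\rangle=r\|\bar x\|_{(k)}$; put $\bar t:=\|\bar x\|_{(k)}$. In both parts, with $t:=\bar t-\bar\lambda$, the sum $(\bar t,\bar x)+(-\bar\lambda,\bar y)$ is the Moreau decomposition of $(t,x)$ with respect to $\mathcal K$.

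For (a), combine Theorem 3.1 with Lemma 4.1 for $Q=\mathcal K$. We may replace $t$ by $r$ in the conditions, since either $t=r$ or $t<r<\|x\|_{(k)}$.

For (b), note that (A) and (B) are unchanged when $(Q,a)$ and $(Q^\circ,b)$ are interchanged. Combine Theorem 3.1 with Lemma 4.1 for $Q=\mathcal K^\circ$. $\square$

The proximal mapping of $r\|\cdot\|_{(k)}$ is $x\mapsto x-\Pi_{\mathcal B_*}(x)$ [10, Theorem 31.5], so part (b) also describes where that mapping is differentiable.

**Remark 4.1** Part (a) is [14, Theorem 6.2] with case (iv) restored. Part (b) replaces the eight conditions of [14, Theorem 3.1], which also need amending as printed. For $k=2$ and $r=1$, the fifth admits $x=(2,\frac12,\frac12)$ and the sixth admits $x=(2,1)$. At both points $\bar\theta=0$ and $\|\bar y\|_1=kr$, so $\Pi_{\mathcal B_*}$ is not differentiable there.

## 5 Conclusions

We have characterized the differentiability of $\Pi_{\mathcal K}$ using only Moreau's decomposition and identity (1). The proof also identifies the derivative, wherever it exists, as the orthogonal projector onto an explicit subspace. The results for the two balls follow by slicing, with no new case analysis. Lemmas 2.1 and 4.1 hold for every closed convex cone. The special feature of $\mathcal K$ used here is that one of (A) and (B) can be verified by inspection at every point.
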